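\documentclass[12pt,a4paper]{article}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\LR}{\mathit{LR}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\re}{\operatorname{Re}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}

\title{On the hypotheses for which a likelihood ratio is a function of the $p$-value in Bernoulli trials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The likelihood ratio belonging to a given $p$-value normally depends on the sample size. There is a classical exception: for two uniform hypotheses on opposite sides of the null value, it tends to $(1-p)/p$. We determine all such exceptions for coin tossing, with no assumptions on the two distributions of the success probability that are compared. If the likelihood ratio of a just significant outcome converges to distinct limits at four significance levels, then it converges at every level, both distributions vary regularly at the null value, and the limit belongs to an explicit four-parameter family. Three levels do not suffice. For hypotheses on opposite sides of the null value the sharp number is two. We also classify the relations that involve a power of the sample size, and prove a sharp inequality for arbitrary hypotheses. It shows that no pair of hypotheses translates the $p$-values $0.1$, $0.05$, $0.01$, $0.001$ into the likelihood ratios $3$, $10$, $30$, $100$ in large samples.
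\end{abstract}

\medskip\noindent
\textit{Key words and phrases}: $p$-value; likelihood ratio; Bayes factor; regular variation; optional stopping; Mercerian theorem.

\section{Introduction}

Tables that grade $p$-values as weak, moderate or strong evidence rarely mention the sample size. They presuppose that equal $p$-values carry equal evidence, which \cite{cornfield} called the $\alpha$-postulate. For a point null hypothesis, likelihood ratios contradict this postulate, as \cite{jeffreys} and \cite{lindley} observed; see \cite{aust} for a recent account. \cite{km} have made the conflict precise for $n$ tosses of a coin. At a fixed $p$-value, the likelihood ratio for a uniformly distributed success probability versus a fixed value~$\theta_0$ is of order $n^{-1/2}$.

In a digression, Kager and Meester exhibit a comparison from which the sample size disappears. If the success probability is uniform on an interval just above~$\theta_0$ under one hypothesis, and on its mirror image under the other, then the likelihood ratio tends to $(1-p)/p$, where $p$ is the one-sided $p$-value. This example prompts our question. \emph{For which pairs of hypotheses does the $p$-value alone determine the likelihood ratio in large samples, and which relations between the two can arise?}

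We adopt the terminology of \cite{km}. A \emph{hypothesis} is any probability distribution for the success probability, and a \emph{likelihood ratio} may therefore be what others call a Bayes factor. Our hypotheses need not have densities, and their supports need not contain~$\theta_0$. We require only that they do not change with the sample size.

The earlier work we know of gives sufficient conditions. The agreement between one-sided $p$-values and posterior probabilities under flat or smooth priors is classical; see \cite{casella}, \cite{dudley} and \cite{marsman}. \cite{rossell} study priors that vanish at the null value. Agreement between the two kinds of test can also be arranged by adapting the alternative to the experiment \citep{degroot,johnson}, or by letting the threshold for the Bayes factor depend on~$n$ \citep{shively}. Our asymptotic formula~\eqref{abel} is a routine extension of known formulas. Our contribution is the converse direction, in which the hypotheses are unknown and must be recovered from the behavior of the likelihood ratio. To our knowledge, the six theorems below are new, apart from the easy implications in Theorem~\ref{t:four} and the monotonicity in Theorem~\ref{t:list}.

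Results that deduce regular variation from the convergence of a ratio of transforms are called Mercerian; see \cite{drasin}, \cite{inoue} and \citet[Chapter~5]{bgt}. The classical ones concern a single unknown function, usually under a growth condition. Here there are two unknown measures, each with two sides, and no growth condition. We use optional stopping, first to obtain a growth bound and then to reduce the problem to one convolution equation. The martingales at square-root boundaries that we need go back to \cite{shepp}. Passing to scaling limits and solving a convolution equation is a familiar strategy, used for instance by \cite{jacobsen}.

Section~\ref{s:results} states the results, Section~\ref{s:proofs} contains their proofs, and Section~\ref{s:discussion} discusses their meaning and limitations.

\section{Main results}
\label{s:results}

\subsection{Relations that do not involve the sample size}
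\label{s:free}

Fix $\theta_0\in(0,1)$, and put $\bar\theta_0=1-\theta_0$ and $c_0=(\theta_0\bar\theta_0)^{1/2}$. Let $S_n$ be the number of heads in $n$~tosses. The outcome $S_n=k$ has the one-sided $p$-value $P_{\theta_0}(S_n\geq k)$. For two hypotheses $\mu$ and~$\nu$, that is, probability measures on $(0,1)$, it has the likelihood ratio
\[
 \LR(n,k)=\frac{\int\theta^k(1-\theta)^{n-k}\,\mu(d\theta)}
 {\int\theta^k(1-\theta)^{n-k}\,\nu(d\theta)}.
\]
An exact relation between the two is too much to ask. All outcomes with $k=0$ have $p$-value~1, and if $\LR(n,0)$ does not depend on~$n$, then $\mu=\nu$ by uniqueness in the moment problem. We therefore let $n$ tend to infinity.

For a \emph{level} $p\in(0,1)$, let $k_n(p)$ be the smallest integer $k$ with $P_{\theta_0}(S_n\geq k)\leq p$. For large~$n$ this is the just significant outcome, and we write
\[
 \LR_n(p)=\LR(n,k_n(p)).
\]
Throughout, $u=\Phi^{-1}(1-p)$ is the standard normal quantile that belongs to~$p$, and likewise $u_j$ belongs to~$p_j$.

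Let $R_\mu(\eps)=\mu[\theta_0-\eps,\theta_0+\eps]$. For $\alpha\geq0$ and $a\in[0,1]$, we call $\mu$ \emph{regular of type $(\alpha,a)$} if $R_\mu$ is positive and, as $\eps\downarrow0$,
\[
 \frac{R_\mu(t\eps)}{R_\mu(\eps)}\to t^\alpha\quad\text{for all $t>0$},
 \qquad
 \frac{\mu(\theta_0,\theta_0+\eps]}{R_\mu(\eps)}\to a.
\]
When $\alpha=0$ the second condition is dropped and $a$ plays no role. The point hypothesis $\theta=\theta_0$ has $\alpha=0$, and a density that is continuous and positive at~$\theta_0$ has type $(1,\frac12)$. Define $K_{0,a}=1$ and, for $\alpha>0$,
\[
 J_\alpha(u)=\int_0^\infty y^{\alpha-1}e^{uy-y^2/2}\,dy,
 \qquad
 K_{\alpha,a}(u)=\alpha\bigl(aJ_\alpha(u)+(1-a)J_\alpha(-u)\bigr).
\]
If $\mu$ and $\nu$ are regular of types $(\alpha,a)$ and $(\beta,b)$, then
\begin{equation}
 \label{abel}
 \LR_n(p)\sim\frac{R_\mu(c_0/\sqrt n\,)}{R_\nu(c_0/\sqrt n\,)}\,
 \frac{K_{\alpha,a}(u)}{K_{\beta,b}(u)}.
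\end{equation}
The same holds along any sequence of outcomes whose $p$-values tend to~$p$. The sample size drops out when the first fraction converges. Our main result says that there is no other way to obtain a one-to-one relation, and that four levels are enough to detect this.

\begin{theorem}
\label{t:four}
For arbitrary hypotheses $\mu$ and $\nu$, the following are equivalent.
\begin{enumerate}
\item[(i)] There are levels $p_1>p_2>p_3>p_4$ at which $\LR_n(p_j)$ converges to a limit $\lambda_j\in[0,\infty]$, with $\lambda_1\neq\lambda_2$ and $\lambda_3\neq\lambda_4$.
\item[(ii)] $\LR_n(p)$ converges at every level, to a one-to-one function of~$p$.
\item[(iii)] $\mu$ and $\nu$ are regular of types $(\alpha,a)$ and $(\alpha,b)$ with $\alpha>0$ and $a\neq b$, and $R_\mu(\eps)/R_\nu(\eps)\to C\in(0,\infty)$ as $\eps\downarrow0$.
\end{enumerate}
In this case $\alpha,a,b,C$ are determined by the four pairs $(p_j,\lambda_j)$, and
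\begin{equation}
 \label{curve}
 \lim_{n\to\infty}\LR_n(p)=C\,\frac{aF_\alpha(p)+1-a}{bF_\alpha(p)+1-b},
 \qquad\text{where } F_\alpha(p)=\frac{J_\alpha(u)}{J_\alpha(-u)}.
\end{equation}
\end{theorem}

All parameter values in (iii) occur: take suitable multiples of the density $\abs{\theta-\theta_0}^{\alpha-1}$ on either side of~$\theta_0$, and put the remaining mass elsewhere. The example of Kager and Meester is $F_1(p)=(1-p)/p$. Table~\ref{tab} shows two other members of the family.

\begin{table}
\caption{Rounded values of $F_1$, $F_2$, $F_3$, and of the function $s$ from Section~\ref{s:bound}.}
\label{tab}
\begin{center}
\begin{tabular}{cc|rrr|r}
$p$ & $u$ & $F_1$ & $F_2$ & $F_3$ & $s(u)$\\ \hline
0.100 & 1.282 & 9 & 28.1 & 66.2 & 1.739\\
0.050 & 1.645 & 19 & 79.7 & 236 & 2.817\\
0.010 & 2.326 & 99 & 688 & 3,030 & 8.202\\
0.001 & 3.090 & 999 & 11,200 & 73,000 & 44.73
\end{tabular}
\end{center}
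\end{table}

If we do not insist on a one-to-one relation, just one further kind of limit appears.

\begin{theorem}
\label{t:list}
A function $F\colon(0,1)\to[0,\infty]$ is the pointwise limit of $\LR_n$ for some pair of hypotheses if and only if either it has the form~\eqref{curve}, or it is monotone and constant on each of the intervals $(0,p^*)$ and $(p^*,1)$, for some level~$p^*$.
\end{theorem}

Thus there are fixed hypotheses for which, in large samples, $p=0.049$ is overwhelming evidence for the first and $p=0.051$ is overwhelming evidence for the second. A staircase with two or more steps is impossible. Since every limit is monotone, no nonconstant function of the two-sided $p$-value occurs either. This last fact is a form of the known impossibility of sampling to a foregone conclusion \citep{kadane}.

Laplace's method gives $J_\alpha(u)\sim\sqrt{2\pi}\,u^{\alpha-1}e^{u^2/2}$ and $J_\alpha(-u)\sim\Gamma(\alpha)u^{-\alpha}$ as $u\to\infty$. So every finite limit that is unbounded as $p\downarrow0$ grows like a multiple of
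\[
 p^{-1}\bigl(\ln(1/p)\bigr)^{\alpha-1}\qquad\text{for some }\alpha>0.
\]
The bound $(-ep\ln p)^{-1}$ of \cite{sellke} has the growth of the excluded case $\alpha=0$. No fixed pair of hypotheses has it as limiting likelihood ratio for all small~$p$.

\subsection{The number of levels needed}
\label{s:number}

We call the hypotheses \emph{opposite} if $\mu$ is concentrated on $(\theta_0,1)$ and $\nu$ on $(0,\theta_0]$. For such hypotheses two levels do the work of four.

\begin{theorem}
\label{t:two}
Suppose $\mu$ and $\nu$ are opposite, and $\LR_n$ converges at two levels to distinct limits in $(0,\infty)$. Then condition (iii) of Theorem~\ref{t:four} holds with $a=1$ and $b=0$, so that $\LR_n(p)\to CF_\alpha(p)$ at every level. The two limits determine $\alpha$ and~$C$. Any two limits in $(0,\infty)$ occur, provided the smaller level has the larger limit.
\end{theorem}

This identifies exactly when a one-sided $p$-value can be read as a posterior probability.

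\begin{corollary}
For an arbitrary prior on $(0,1)$, the relation
\[
 P\bigl(\theta\leq\theta_0\bigm|S_n=k_n(p)\bigr)\to p
\]
holds at two levels if and only if it holds at all levels, and this happens if and only if the prior is regular of type $(1,\frac12)$.
\end{corollary}

The numbers four and two cannot be lowered.

\begin{theorem}
\label{t:sharp}
Let $F$ be a limit of the form~\eqref{curve} with $a,b\in(0,1)$, and choose any three levels. There are hypotheses for which $\LR_n(p)\to F(p)$ at these levels, while $\LR_n(p)$ has no limit at any other level. If instead $a=1$ and $b=0$, the same is true for any single level, with opposite hypotheses.
\end{theorem}

\subsection{An inequality for arbitrary hypotheses}
\label{s:bound}

A table of grades might be meant only roughly, as a set of bounds on the likelihood ratio. Such bounds are also constrained, even when nothing converges. Define
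\[
 [x_1,x_2,x_3,x_4]=\frac{(x_3-x_1)(x_4-x_2)}{(x_2-x_1)(x_4-x_3)},
 \qquad
 s(u)=\int_0^u e^{v^2/2}\,dv.
\]

\begin{theorem}
\label{t:cross}
Let $p_1>p_2>p_3>p_4$ and $0\leq\lambda_1<\lambda_2<\lambda_3<\lambda_4<\infty$. If some pair of hypotheses satisfies
\[
 \limsup_{n\to\infty}\LR_n(p_j)\leq\lambda_j\quad(j=1,3),
 \qquad
 \liminf_{n\to\infty}\LR_n(p_j)\geq\lambda_j\quad(j=2,4),
\]
then
\begin{equation}
 \label{cross}
 [\lambda_1,\lambda_2,\lambda_3,\lambda_4]>[s(u_1),s(u_2),s(u_3),s(u_4)].
\end{equation}
Every number greater than the right-hand side occurs as the left-hand side, with $\LR_n(p_j)\to\lambda_j$ for all~$j$.
\end{theorem}

For the levels in Table~\ref{tab} the right-hand side is about $6.88$, whereas $[3,10,30,100]\approx4.96$. Hence it is impossible that in all large samples the likelihood ratio is at most~3 at $p=0.1$, at least~10 at $p=0.05$, at most~30 at $p=0.01$, and at least~100 at $p=0.001$. This holds for every~$\theta_0$ and every pair of hypotheses.

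\subsection{Relations that involve a power of the sample size}
\label{s:power}

For a uniform success probability versus $\theta=\theta_0$, Equation~\eqref{abel} reduces to the formula $c_0\sqrt{2\pi/n}\,e^{u^2/2}$ in \cite{km}. Like Jeffreys' approximation, this is a power of~$n$ times a function of~$p$. Our last theorem shows that Equation~\eqref{abel} accounts for all rules of this kind. We allow any positive sequence $(w_n)$ in place of the power, provided that for some $\gamma\in\R$
\begin{equation}
 \label{rv}
 w_{\lfloor tn\rfloor}/w_n\to t^{\gamma/2}\qquad\text{for all }t>0.
\end{equation}

\begin{theorem}
\label{t:power}
Suppose that on some open interval of levels, $\LR_n(p)/w_n$ converges to a positive, finite and strictly monotone function. Then $\mu$ and $\nu$ are regular, of types $(\alpha,a)$ and $(\beta,b)$ with $\beta-\alpha=\gamma$. In particular, Equation~\eqref{abel} holds at every level.
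\end{theorem}

\section{Technical proofs}
\label{s:proofs}

We use the parameter $\eta=c_0\ln\bigl(\theta\bar\theta_0/(\theta_0(1-\theta))\bigr)$, and regard all measures as measures on the $\eta$-line. Put
\[
 \psi(\eta)=\ln\bigl(\bar\theta_0+\theta_0e^{\eta/c_0}\bigr)-\theta_0\eta/c_0,
 \qquad x_n(p)=\frac{k_n(p)-\theta_0n}{c_0}.
\]
The function $\psi$ is convex and positive away from~0, and $\psi(\eta)=\eta^2/2+O(\eta^3)$. By the Berry--Esseen theorem,
\begin{equation}
 \label{BE}
 x_n(p)=u\sqrt n+O(1).
\end{equation}
For a finite measure $\sigma$ let
\[
 L_n^\sigma(p)=\int e^{\eta x_n(p)-n\psi(\eta)}\,\sigma(d\eta).
\]
The integrand is the likelihood ratio of $\theta$ versus~$\theta_0$, so $\LR_n=L_n^\mu/L_n^\nu$.

We need the following case of a theorem of \cite{deny}; see also \cite{laurao}.

\medskip\noindent
\textbf{Deny's theorem.} \emph{Let $Q$ be a nonzero finite measure on $(0,\infty)$ without atoms, and let $\kappa>0$. If $g$ is positive and continuous on~$\R$, and $g(r)=\kappa\int g(r+z)\,Q(dz)$ for all~$r$, then $g(r)=g(0)e^{-\alpha r}$, where $\alpha$ is the unique real number with $\kappa\int e^{-\alpha z}\,Q(dz)=1$.}

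\subsection{Proofs for Section~\ref{s:free}}

We prepare the proof of Theorem~\ref{t:four} with five lemmas. The first three allow us to pass to a Gaussian limit, and the last two concern that limit.

Write $V_\sigma(\eps)=\sigma[-\eps,\eps]$, and let $\sigma_n$ be the image of $\sigma$ under $\eta\mapsto y=\sqrt n\,\eta$. Call $\sigma$ \emph{doubling} if $V_\sigma$ is positive and $V_\sigma(2\eps)/V_\sigma(\eps)$ is bounded. For a measure $\tau$ of polynomial growth on~$\R$, define
\[
 h_\tau(r,u)=\int\exp\bigl(ue^ry-\tfrac12e^{2r}y^2\bigr)\,\tau(dy),
 \qquad r,u\in\R.
\]
This function is smooth, and it is positive if $\tau\neq0$.

\begin{lemma}
\label{l:limit}
Let $\rho$ be doubling, $\sigma\leq\rho$, and $v_n=V_\rho(n^{-1/2})$. Every subsequence has a further subsequence along which $\sigma_n/v_n$ converges vaguely to a measure~$\sigma^*$ of polynomial growth. Along it,
\[
 L^\sigma_{\lfloor e^{2r}n\rfloor}(p)/v_n\to h_{\sigma^*}(r,u)
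 \qquad\text{for all $r$ and $p$}.
\]
If $\sigma=\rho$, then $\sigma^*(-1,1)\leq1\leq\sigma^*[-1,1]$.
\end{lemma}

\begin{proof}
Iterating the doubling property bounds $\sigma_n[-y,y]/v_n$ by a polynomial in~$y$ that does not depend on~$n$. This gives the first assertion. The last follows from $\rho_n[-1,1]=v_n$.

With $m=\lfloor e^{2r}n\rfloor$ we have $L_m^\sigma(p)=\int e^{\phi_n}\,d\sigma_n$, where
\[
 \phi_n(y)=yx_m(p)/\sqrt n-m\psi(y/\sqrt n\,)\to ue^ry-\tfrac12e^{2r}y^2
\]
locally uniformly. Choose $y_0>0$ so that the limit is below $-y_0$ at $\pm y_0$. Since $\phi_n$ is concave and $\phi_n(0)=0$, for large~$n$ we get
\begin{equation}
 \label{tail}
 \phi_n(y)\leq-\abs y\qquad\text{for }\abs y\geq y_0.
\end{equation}
The tails of the integrals are therefore uniformly small, and the integrals converge.
\end{proof}

For $\alpha>0$, let $\Lambda_{\alpha,a}$ have density $\alpha ay^{\alpha-1}$ for $y>0$ and $\alpha(1-a)\abs y^{\alpha-1}$ for $y<0$. Let $\Lambda_{0,a}=\delta_0$. Since $\eta\sim(\theta-\theta_0)/c_0$ near~$\theta_0$, and the mass of an interval is monotone in its endpoints, $\mu$ is regular of type $(\alpha,a)$ if and only if
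\begin{equation}
 \label{regular}
 \mu_n/V_\mu(n^{-1/2})\to\Lambda_{\alpha,a}\quad\text{vaguely}.
\end{equation}
In that case $\mu$ is doubling and $V_\mu(\eps)\sim R_\mu(c_0\eps)$. As $h_{\Lambda_{\alpha,a}}(0,u)=K_{\alpha,a}(u)$, Lemma~\ref{l:limit} proves Equation~\eqref{abel}. Its proof used only $x_n/\sqrt n\to u$, so it covers all outcomes whose $p$-values tend to~$p$.

Given a prior, let $\Pi_n^p$ denote the posterior law of $y=\sqrt n\,\eta$ given $S_n=k_n(p)$. We say that $\Pi_n^p$ \emph{escapes to $+\infty$} if $\Pi_n^p(y_n,\infty)\to1$ for some $y_n\to\infty$, and similarly for $-\infty$.

\begin{lemma}
\label{l:tight}
(a) If the laws $\Pi_n^p$ are tight for a fixed prior $\sigma$ and some level~$p$, then $\sigma$ is doubling.

(b) Let $p'>p>p''$, and allow the prior to depend on~$n$. If the laws $\Pi_n^p$ are not tight, then along a subsequence either $\Pi_n^{p''}$ escapes to $+\infty$ or $\Pi_n^{p'}$ escapes to $-\infty$.
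\end{lemma}

\begin{proof}
(a) Choose $A>0$ with $\Pi_n^p[-A,A]\geq\frac12$ for all large~$n$. The law $\Pi_n^p$ is proportional to $e^{\phi_n}\sigma_n$, with $\phi_n$ as above for $r=0$, and the $\phi_n$ are uniformly bounded on $[-3A,3A]$. Hence $V_\sigma(A/\sqrt n\,)>0$, and $V_\sigma(3A/\sqrt n\,)/V_\sigma(A/\sqrt n\,)$ is bounded. Every small $\eps$ satisfies $A/\sqrt n\leq\eps\leq\frac32A/\sqrt n$ for some large~$n$, so $\sigma$ is doubling.

(b) There are $\delta>0$ and $y_n\to\infty$ such that, along a subsequence, $\Pi_n^p$ gives mass at least~$\delta$ to $(2y_n,\infty)$ or to $(-\infty,-2y_n)$. Consider the first case; the second is symmetric. The law $\Pi_n^{p''}$ is proportional to $e^{d_ny}\,\Pi_n^p(dy)$, where $d_n$ has a positive limit by Equation~\eqref{BE}. Thus $\Pi_n^{p''}(-\infty,y_n]\leq e^{-d_ny_n}/\delta\to0$.
\end{proof}

We now bring in optional stopping. Let $(w_n)$ satisfy~\eqref{rv}. Only Theorem~\ref{t:power} needs this generality, and elsewhere $w_n=1$. For a given~$n$, use the prior proportional to $\mu+w_n\nu$, and put
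\[
 q_n(p)=\frac{\LR_n(p)}{w_n+\LR_n(p)},
 \qquad
 M_m=\frac{\LR(m,S_m)}{w_n+\LR(m,S_m)}\quad(m\geq n).
\]
Then $M_m$ is the posterior probability of the hypothesis~$\mu$, so it is a bounded martingale.

Fix levels $p'>p>p''$, take $n$ large, and condition on $S_n=k_n(p)$. Let $N$ be the first $m\geq n$ at which $S_m$ equals $k_m(p')$ or $k_m(p'')$. Since $S_m\leq S_{m+1}\leq S_m+1$, we have $k_{m+1}-k_m\in\{0,1\}$ at every level. So $S_m-k_m$ changes by at most one per toss, and $S_m$ cannot jump over a critical value. It follows that $N$ is almost surely finite, by the law of large numbers if $\theta\neq\theta_0$ and by the law of the iterated logarithm if $\theta=\theta_0$. Hence
\begin{equation}
 \label{stop}
 q_n(p)=E\bigl(M_N\bigm|S_n=k_n(p)\bigr).
\end{equation}
Call two levels \emph{separated} if their intervals $[\liminf q_n(p),\limsup q_n(p)]$ are disjoint.

\begin{lemma}
\label{l:sep}
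Let $p_1>p_2>p>p_3>p_4$. If $p_1,p_2$ are separated and $p_3,p_4$ are separated, then the laws $\Pi_n^p$ for the priors proportional to $\mu+w_n\nu$ are tight.
\end{lemma}

\begin{proof}
By Lemma~\ref{l:tight}(b) it suffices to exclude that $\Pi_n^{p_3}$ escapes to $+\infty$, or $\Pi_n^{p_2}$ to $-\infty$, along a subsequence. Suppose the former. Then there are $B_n\to\infty$ such that, given $S_n=k_n(p_3)$, the event $\theta\geq\theta_0+B_n/\sqrt n$ has probability tending to~1.

Condition also on such a~$\theta$. Put $D_j=\theta j-(S_{n+j}-S_n)$ and $\delta=c_0(u_3-u_2)/2$. By Hoeffding's lemma, $\exp(tD_j-t^2j/8)$ is a supermartingale. The maximal inequality with $t=4B_n/\sqrt n$ shows that, with probability at least $1-e^{-4\delta B_n}$,
\[
 D_j\leq\delta\sqrt n+\frac{B_nj}{2\sqrt n}\qquad\text{for all }j\geq0.
\]
On this event, Equation~\eqref{BE} and $\sqrt{n+j}-\sqrt n\leq j/(2\sqrt n\,)$ give, for $i=2,4$,
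\[
 S_{n+j}-k_{n+j}(p_i)\geq\bigl(c_0(u_3-u_i)-\delta\bigr)\sqrt n
 +\frac{(B_n-c_0\abs{u_i})\,j}{2\sqrt n}-O(1),
\]
uniformly in~$j$. For large~$n$, the right-hand side is positive for all~$j$ if $i=2$, and for all $j$ beyond a constant times $n/B_n$ if $i=4$.

Apply Equation~\eqref{stop} to the levels $p_2>p_3>p_4$. We have shown that $S_N=k_N(p_4)$ with probability tending to~1, and that $N/n\to1$ in probability. The convergence in~\eqref{rv} is locally uniform \citep[Theorem~1.5.2]{bgt}, so $w_N/w_n\to1$ in probability. Therefore
\[
 q_n(p_3)=E\bigl(q_N(p_4)\bigm|S_n=k_n(p_3)\bigr)+o(1)
\]
along the subsequence. Since $N\geq n$, this contradicts the separation of $p_3$ and~$p_4$. In the other case, the same estimate applied to $-D_j$ shows that the walk started at $k_n(p_2)$ reaches level~$p_1$ before level~$p_3$, within $o(n)$ tosses, with probability tending to~1. This contradicts the separation of $p_1$ and~$p_2$.
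\end{proof}

Next comes the Gaussian counterpart of Equation~\eqref{stop}. Given $u'<u<u''$, let $(W_t)_{t\geq1}$ be a Brownian motion with $W_1=u$, and let $T$ be the first time at which $W_t/\sqrt t$ equals $u'$ or~$u''$. Put $U=W_T/\sqrt T$ and $Z=\frac12\ln T$. Then $Z>0$, and $Z$ has no atoms because each $W_t$ with $t>1$ has a density. Since $s''(u)=us'(u)$, It\^o's formula shows that $s(W_t/\sqrt t\,)$ is a local martingale, whence
\begin{equation}
 \label{scale}
 P(U=u'')=\frac{s(u)-s(u')}{s(u'')-s(u')}.
\end{equation}

\begin{lemma}
\label{l:exit}
For every measure $\tau$ of polynomial growth and every~$r$,
\[
 h_\tau(r,u)=E\,h_\tau(r+Z,U).
\]
This also holds for $u'=-\infty$ if $\tau$ is concentrated on $[0,\infty)$, and for $u''=\infty$ if $\tau$ is concentrated on $(-\infty,0]$, the other boundary being finite.
\end{lemma}

\begin{proof}
Let $P_\xi$ be the law under which $W$ has drift~$\xi$. By the Cameron--Martin formula,
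\[
 E\exp\bigl(\xi W_T-\tfrac12\xi^2T\bigr)=\exp\bigl(\xi u-\tfrac12\xi^2\bigr)\,P_\xi(T<\infty).
\]
The last probability is~1 for all $\xi$ if both boundaries are finite, for $\xi\geq0$ if $u'=-\infty$, and for $\xi\leq0$ if $u''=\infty$. Take $\xi=e^ry$ and integrate against $\tau(dy)$.
\end{proof}

\begin{lemma}
\label{l:hom}
Let $\tau$ have polynomial growth, and let $I$ be an open interval. The values of $h_\tau(0,\cdot)$ on~$I$ determine~$\tau$. If $\tau\neq0$ and $h_\tau(r,u)=e^{-\alpha r}h_\tau(0,u)$ on $\R\times I$, then $\alpha\geq0$ and $\tau$ is a multiple of some~$\Lambda_{\alpha,a}$.
\end{lemma}

\begin{proof}
The function $h_\tau(0,\cdot)$ is the two-sided Laplace transform of $e^{-y^2/2}\tau(dy)$, which proves the first claim. Applying that claim to the image of $\tau$ under $y\mapsto e^ry$, we find $\tau(tA)=t^\alpha\tau(A)$ for all $t>0$ and Borel sets~$A$. An atom at~0 therefore forces $\alpha=0$. Mass outside~0 forces $\alpha>0$, since $\tau(0<\abs y\leq t)\to0$ as $t\downarrow0$. Taking $A=(0,1]$ and $A=[-1,0)$ completes the proof.
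\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:four}]
Under (iii), Equation~\eqref{abel} gives~\eqref{curve}. This function is one-to-one, because $J_\alpha$ is strictly increasing and $a\neq b$. So (iii) implies (ii), and clearly (ii) implies~(i).

Assume (i). Put $\rho=\mu+\nu$ and $q_j=\lim q_n(p_j)$, so that $q_1\neq q_2$ and $q_3\neq q_4$. By Lemmas \ref{l:sep} and~\ref{l:tight}(a), $\rho$ is doubling. Let $(\mu^*,\nu^*)$ be any subsequential limit of $(\mu_n/v_n,\nu_n/v_n)$, where $v_n=V_\rho(n^{-1/2})$. Put $\rho^*=\mu^*+\nu^*$ and $g_j(r)=h_{\rho^*}(r,u_j)$. By Lemma~\ref{l:limit}, the $g_j$ are positive and
\begin{equation}
 \label{levels}
 h_{\mu^*}(r,u_j)=q_j\,g_j(r)\qquad\text{for all $r$ and }j=1,\dots,4.
\end{equation}

Let $Q^+$ be the law of $Z$ restricted to $\{U=u_3\}$, for $(u',u,u'')=(u_1,u_2,u_3)$. Let $Q^-$ be the law of $Z$ restricted to $\{U=u_2\}$, for $(u',u,u'')=(u_2,u_3,u_4)$. Apply Lemma~\ref{l:exit} with the first triple to $h_{\mu^*}-q_1h_{\rho^*}$, which vanishes at~$u_1$. Apply it with the second triple to $q_4h_{\rho^*}-h_{\mu^*}$, which vanishes at~$u_4$. This yields
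\begin{align}
 \label{up}
 (q_2-q_1)\,g_2(r)&=(q_3-q_1)\int g_3(r+z)\,Q^+(dz),\\
 \label{down}
 (q_4-q_3)\,g_3(r)&=(q_4-q_2)\int g_2(r+z)\,Q^-(dz).
\end{align}
With $Q=Q^+*Q^-$ and $\kappa=[q_1,q_2,q_3,q_4]$, it follows that
\begin{equation}
 \label{loop}
 g_2(r)=\kappa\int g_2(r+z)\,Q(dz).
\end{equation}
In particular $\kappa>0$. Deny's theorem gives $g_2(r)=ce^{-\alpha r}$ for some $c>0$, where
\begin{equation}
 \label{alpha}
 \kappa\int e^{-\alpha z}\,Q(dz)=1.
\end{equation}

By Equations \eqref{down} and~\eqref{levels}, each of the functions $h_{\mu^*}(r,u_j)$ and $h_{\nu^*}(r,u_j)$, $j=2,3$, is $ce^{-\alpha r}$ times a constant. These constants and $\alpha$ depend only on the pairs $(p_j,\lambda_j)$. Lemma~\ref{l:exit} with boundaries $u_2$ and $u_3$ now gives
\[
 h_{\mu^*}(r,u)=ce^{-\alpha r}G_1(u),\qquad
 h_{\nu^*}(r,u)=ce^{-\alpha r}G_2(u)\qquad(u_2<u<u_3),
\]
where $G_1$ and $G_2$ again depend only on these pairs. By Lemma~\ref{l:hom}, the pairs determine $\mu^*/c$ and $\nu^*/c$, and these measures are multiples of some $\Lambda_{\alpha,a}$ and~$\Lambda_{\alpha,b}$. Since the $q_j$ are not all equal, Equation~\eqref{levels} shows that $\mu^*$ and $\nu^*$ are nonzero and not proportional. Hence $\alpha>0$ and $a\neq b$. Finally, $\rho^*$ has no atoms, so $\rho^*[-1,1]=1$, and this determines~$c$.

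Thus all subsequential limits coincide, and the full sequences $\mu_n/v_n$ and $\nu_n/v_n$ converge. By~\eqref{regular} this is (iii), with $C=\mu^*[-1,1]/\nu^*[-1,1]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:list}]
Let $F$ be a nonconstant limit that is not of the form~\eqref{curve}, so that condition (i) of Theorem~\ref{t:four} fails. Let $p^*$ be the supremum of those $p\geq0$ for which $F$ is constant on $(0,p)$. If $p>p^*$, then $F$ takes two values on $(0,p)$, so it must be constant on $[p,1)$. Hence $F$ is constant on $(0,p^*)$ and on $(p^*,1)$, and $0<p^*<1$. By Equation~\eqref{stop}, $F(p^*)$ lies between the two constants.

It remains to construct the step functions. Let $u^*$ belong to~$p^*$. Choose $d_\pm>0$ and $\gamma_\pm\in\{0,1\}$, and let $\sigma^\pm$ have density
\[
 d_\pm\abs\eta^{\gamma_\pm}\exp\bigl(-\abs\eta^{-1}\mp u^*\abs\eta^{-1/2}\bigr)
 \qquad\text{on } 0<\pm\eta<1.
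\]
Put $\ell=n^{1/6}$, and substitute $\abs\eta=t/\ell^2$ and $v=\ell(t-1)$ in $L_n^{\sigma^\pm}(p)$. Since $\psi(\eta)/\eta^2$ is bounded away from zero on $[-1,1]$, the range $t>A$ contributes $O(e^{-2\ell^2})$ if $A$ is a large constant. Uniformly on $0<t\leq A$, the total exponent is $-\frac32\ell^2\pm\ell(u-u^*)+H_\pm+o(1)$, where
\[
 H_\pm=-\frac{v^2}2-\frac{v^2}t\pm uv\pm u^*\ell\,(1-t^{-1/2})\mp\frac{\psi'''(0)}6\,t^3.
\]
As $\ell\abs{1-t^{-1/2}}\leq\abs v/\sqrt t$, we have $H_\pm\leq-v^2/2+\abs{uv}+O(1)$. For fixed~$v$,
\[
 H_\pm\to-\tfrac32v^2\pm\bigl(u+\tfrac12u^*\bigr)v\mp\tfrac16\psi'''(0).
\]
Dominated convergence shows that both integrals are $\exp(-\frac32\ell^2+O(\ell))$, and that
\[
 \frac{L_n^{\sigma^+}(p)}{L_n^{\sigma^-}(p)}\sim
 \frac{d_+}{d_-}\,\ell^{2(\gamma_--\gamma_+)}
 \exp\bigl(2\ell(u-u^*)-\tfrac13\psi'''(0)\bigr).
\]
This tends to $\infty$ for $p<p^*$ and to~0 for $p>p^*$. At $p^*$, any limit $w\in[0,\infty]$ can be obtained by the choice of $d_\pm$ and~$\gamma_\pm$.

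Given $q_+,q_-\in[0,1]$ and a small $\delta>0$, take
\[
 \mu=\delta\,(q_+\sigma^++q_-\sigma^-),\qquad
 \nu=\delta\bigl((1-q_+)\sigma^++(1-q_-)\sigma^-\bigr),
\]
and complete each to a probability measure by an atom at $\eta=1$. The atoms contribute an amount exponentially small in~$n$, which is negligible. So $q_n(p)$ tends to $q_+$ below~$p^*$, to $q_-$ above~$p^*$, and to $(wq_++q_-)/(w+1)$ at~$p^*$, read as $q_+$ if $w=\infty$. This gives all the required functions.
\end{proof}

\subsection{Proofs for Section~\ref{s:number}}

\begin{proof}[Proof of Theorem~\ref{t:two}]
Call the levels $p_2>p_3$, and let $q_2,q_3\in(0,1)$ be the limits of $q_n$ there. For the prior $(\mu+\nu)/2$ we have $q_n(p)=\Pi_n^p(0,\infty)$, so neither escape in Lemma~\ref{l:tight}(b) is possible. By Lemma~\ref{l:tight}(a), $\rho=\mu+\nu$ is doubling.

We repeat the proof of Theorem~\ref{t:four} with $u_1=-\infty$, $u_4=\infty$, $q_1=0$ and $q_4=1$, using Equation~\eqref{levels} only for $j=2,3$. The two functions to which Lemma~\ref{l:exit} is first applied become $h_{\mu^*}$ and~$h_{\nu^*}$. Since $\mu^*$ is concentrated on $[0,\infty)$ and $\nu^*$ on $(-\infty,0]$, the lemma still gives Equations \eqref{up} and~\eqref{down}. The rest of the proof is unchanged, and the supports force $a=1$ and $b=0$.

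Here $Q$ is a probability measure and $\kappa=\lambda_3/\lambda_2$. By Equation~\eqref{alpha}, this ratio runs through $(1,\infty)$ as $\alpha$ runs through $(0,\infty)$. Since $C$ is arbitrary, the last assertion follows.
\end{proof}

\begin{proof}[Proof of the Corollary]
Under each of the three conditions the prior is $m\mu+(1-m)\nu$, with $\mu,\nu$ opposite and $0<m<1$. The displayed relation says that $\LR_n(p)\to\frac{1-m}mF_1(p)$. If it holds at two levels, Theorem~\ref{t:two} gives (iii), and its uniqueness statement gives $\alpha=1$ and $C=(1-m)/m$. Condition (iii) with these values is equivalent to the prior having type $(1,\frac12)$. By Equation~\eqref{curve} it implies the relation at all levels.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:sharp}]
Put $(a_+,a_-,b_+,b_-)=(Ca,C(1-a),b,1-b)$. For complex numbers $\tilde a_\pm$, define
\[
 A(u)=a_+J_\alpha(u)+a_-J_\alpha(-u),\qquad
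 \tilde A(u)=\tilde a_+J_{\alpha+i}(u)+\tilde a_-J_{\alpha+i}(-u),
\]
where $i=\sqrt{-1}$. Define $B$ and $\tilde B$ likewise from $b_\pm$ and~$\tilde b_\pm$, so that $F=A/B$. Requiring $\tilde A=F\tilde B$ at the chosen levels gives three homogeneous linear equations in four unknowns. For opposite hypotheses we set $\tilde a_-=\tilde b_+=0$, which leaves one equation in two unknowns. In either case there is a nonzero solution. Scale it so that $\abs{\tilde a_\pm}\leq a_\pm/2$ and $\abs{\tilde b_\pm}\leq b_\pm/2$.

For a small $\delta>0$, let $\mu$ have density $\delta\abs\eta^{\alpha-1}\bigl(a_\pm+\re(\tilde a_\pm\abs\eta^i)\bigr)$ on $0<\pm\eta<1$, with its remaining mass at $\eta=1$. Define $\nu$ likewise. Dominated convergence, using~\eqref{tail}, gives
\[
 \LR_n(p)=\frac{A(u)+\re(n^{-i/2}\tilde A(u))}{B(u)+\re(n^{-i/2}\tilde B(u))}+o(1),
\]
where the denominator is at least $B(u)/2$. Every point of the unit circle is a limit point of $n^{-i/2}$. So $\LR_n(p)$ converges if and only if $\tilde A(u)=F(p)\tilde B(u)$, and then its limit is $F(p)$.

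Convergence at one more level would therefore make $\mu$ and $\nu$ regular, by Theorem \ref{t:four} or~\ref{t:two}. Suppose $\tilde a_+\neq0$; the other coefficients are treated in the same way. The function
\[
 \mu(0,\eps]=\delta\eps^\alpha\Bigl(\frac{a_+}\alpha+\re\frac{\tilde a_+\eps^i}{\alpha+i}\Bigr)
\]
is comparable to $V_\mu(\eps)$, so it would be regularly varying. But the ratio of its values at $e^\pi\eps$ and $\eps$ has no limit as $\eps\downarrow0$.
\end{proof}

\subsection{Proofs for Section~\ref{s:bound}}

\begin{proof}[Proof of Theorem~\ref{t:cross}]
Put $q_j=\lambda_j/(1+\lambda_j)$. Fractional linear maps preserve cross-ratios, so $\kappa=[q_1,q_2,q_3,q_4]$ is the left-hand side of~\eqref{cross}. By Equation~\eqref{scale}, the right-hand side is $1/\abs Q$, where $\abs Q$ is the total mass of $Q=Q^+*Q^-$.

By Lemmas \ref{l:sep} and~\ref{l:tight}(a), $\rho=\mu+\nu$ is doubling. Define $\mu^*$, $\rho^*$ and $g_j$ as in the proof of Theorem~\ref{t:four}. Equation~\eqref{levels} now holds with $\leq$ for $j=1,3$ and with $\geq$ for $j=2,4$. The same two applications of Lemma~\ref{l:exit} give \eqref{up} and \eqref{down} with $\leq$ in place of equality. Hence \eqref{loop} holds with $\leq$ as well.

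For $r\geq0$ the integrand defining $h_\tau(r,u)$ is at most $e^{u^2-y^2/4}$, so $h_\tau(r,u)\to\tau\{0\}$ as $r\to\infty$. The inequalities for $j=1,2$ then give
\[
 q_2\,\rho^*\{0\}\leq\mu^*\{0\}\leq q_1\,\rho^*\{0\}.
\]
Thus $\rho^*\{0\}=0$, and $g_2(r)\to0$. Let $r_0$ be the last point at which $g_2$ attains its maximum over $[0,\infty)$. Then
\[
 g_2(r_0)\leq\kappa\int g_2(r_0+z)\,Q(dz)<\kappa\abs Q\,g_2(r_0),
\]
which proves~\eqref{cross}.

For the limits $\lambda_j=F_\alpha(p_j)$, Equation~\eqref{alpha} gives $\kappa=1/\int e^{-\alpha z}\,Q(dz)$. This runs through $(1/\abs Q,\infty)$ as $\alpha$ runs through $(0,\infty)$.
\end{proof}

\subsection{Proofs for Section~\ref{s:power}}

\begin{proof}[Proof of Theorem~\ref{t:power}]
Write the limit as $G(u)$, for $u$ in an open interval~$I$. Lemma~\ref{l:sep} applies to any five levels from this interval. At the middle level~$p$, the law $\Pi_n^p$ is a mixture of the posterior laws under $\mu$ and under~$\nu$. The weights $q_n(p)$ and $1-q_n(p)$ have positive limits, so both components are tight. By Lemma~\ref{l:tight}(a), $\mu$ and $\nu$ are each doubling.

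Let $\mu^*$ and $\nu^*$ be limits of $\mu_n/V_\mu(n^{-1/2})$ and $\nu_n/V_\nu(n^{-1/2})$ along a common subsequence. Lemma~\ref{l:limit} with $r=0$ shows that $w_nV_\nu(n^{-1/2})/V_\mu(n^{-1/2})$ tends to some $D\in(0,\infty)$ along it. The lemma for general~$r$, together with~\eqref{rv}, then gives
\begin{equation}
 \label{product}
 h_{\mu^*}(r,u)=De^{\gamma r}G(u)\,h_{\nu^*}(r,u)\qquad\text{on }\R\times I.
\end{equation}
Thus $G$ is smooth, and we may shrink $I$ so that $G'$ has no zeros on it.

Every function $h=h_\tau$ satisfies $\partial_rh+\partial_u^2h-u\,\partial_uh=0$. Substituting~\eqref{product} into this equation, we obtain
\[
 \partial_u\ln h_{\nu^*}(r,u)=-\frac{\gamma G(u)+G''(u)-uG'(u)}{2G'(u)}.
\]
Hence $h_{\nu^*}(r,u)=c(r)K(u)$ on $\R\times I$, with a positive function $K$ that depends only on $G$ and~$\gamma$. The differential equation now reads $c'/c=-(K''-uK')/K$. Both sides must equal a constant~$-\beta$. So $h_{\nu^*}$ is a multiple of $e^{-\beta r}K(u)$, and $h_{\mu^*}$ is a multiple of $e^{-\alpha r}G(u)K(u)$, where $\alpha=\beta-\gamma$.

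By Lemma~\ref{l:hom} and the normalization in Lemma~\ref{l:limit}, we get $\mu^*=\Lambda_{\alpha,a}$ and $\nu^*=\Lambda_{\beta,b}$, and these measures are determined by $G$ and~$\gamma$. The limits therefore do not depend on the subsequence, and~\eqref{regular} completes the proof.
\end{proof}

\section{Discussion and conclusion}
\label{s:discussion}

We have determined what it takes for a $p$-value to have an evidential value that does not depend on the sample size. For a one-to-one relation, the two hypotheses must put comparable mass near~$\theta_0$, according to the same power law, and must divide that mass differently between the two sides. The $p$-value then measures evidence about the direction of an effect. Even so, its value is not canonical. Hypotheses that are mirror images of each other can give $p=0.05$ a likelihood ratio of 19, about~80 or about~236, according as $\alpha$ is 1, 2 or~3.

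The rigidity comes from comparing experiments of different sizes. A coin that is just significant at one level can be tossed further until it is just significant at another, and the posterior probability must be a martingale along the way. With four levels, the cross-ratio of the likelihood ratios fixes the probability of a round trip between the two inner levels that avoids the outer ones. This probability in turn fixes the exponent~$\alpha$.

Our results are asymptotic and give no rates of convergence. We have proved them only for Bernoulli trials, where the number of heads cannot jump over a critical value. We expect analogous statements for other one-parameter exponential families, but a proof would have to control the overshoot. We also do not know whether a fixed finite number of levels suffices in Theorem~\ref{t:power}.

\begin{thebibliography}{}

\bibitem[Aust et~al., 2026]{aust}
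Aust, F., Pawel, S., and Wagenmakers, E.-J. (2026). Extracting Bayesian evidence from frequentist $p$-values. arXiv:2607.12132.

\bibitem[Bingham et~al., 1987]{bgt}
Bingham, N.~H., Goldie, C.~M., and Teugels, J.~L. (1987). \emph{Regular Variation}. Cambridge University Press.

\bibitem[Bingham and Inoue, 1999]{inoue}
Bingham, N.~H. and Inoue, A. (1999). Ratio Mercerian theorems with applications to Hankel and Fourier transforms. \emph{Proceedings of the London Mathematical Society}, 79:626--648.

\bibitem[Casella and Berger, 1987]{casella}
Casella, G. and Berger, R.~L. (1987). Reconciling Bayesian and frequentist evidence in the one-sided testing problem. \emph{Journal of the American Statistical Association}, 82:106--111.

\bibitem[Cornfield, 1966]{cornfield}
Cornfield, J. (1966). Sequential trials, sequential analysis and the likelihood principle. \emph{The American Statistician}, 20(2):18--23.

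\bibitem[DeGroot, 1973]{degroot}
DeGroot, M.~H. (1973). Doing what comes naturally: Interpreting a tail area as a posterior probability or as a likelihood ratio. \emph{Journal of the American Statistical Association}, 68:966--969.

\bibitem[Deny, 1960]{deny}
Deny, J. (1960). Sur l'\'equation de convolution $\mu=\mu*\sigma$. \emph{S\'eminaire Brelot--Choquet--Deny, Th\'eorie du potentiel}, 4, expos\'e~5.

\bibitem[Drasin and Shea, 1976]{drasin}
Drasin, D. and Shea, D.~F. (1976). Convolution inequalities, regular variation and exceptional sets. \emph{Journal d'Analyse Math\'ematique}, 29:232--293.

\bibitem[Dudley and Haughton, 2002]{dudley}
Dudley, R.~M. and Haughton, D. (2002). Asymptotic normality with small relative errors of posterior probabilities of half-spaces. \emph{Annals of Statistics}, 30:1311--1344.

\bibitem[Jacobsen et~al., 2009]{jacobsen}
Jacobsen, M., Mikosch, T., Rosi\'nski, J., and Samorodnitsky, G. (2009). Inverse problems for regular variation of linear filters, a cancellation property for $\sigma$-finite measures and identification of stable laws. \emph{Annals of Applied Probability}, 19:210--242.

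\bibitem[Jeffreys, 1936]{jeffreys}
Jeffreys, H. (1936). Further significance tests. \emph{Mathematical Proceedings of the Cambridge Philosophical Society}, 32:416--445.

\bibitem[Johnson, 2013]{johnson}
Johnson, V.~E. (2013). Uniformly most powerful Bayesian tests. \emph{Annals of Statistics}, 41:1716--1741.

\bibitem[Johnson and Rossell, 2010]{rossell}
Johnson, V.~E. and Rossell, D. (2010). On the use of non-local prior densities in Bayesian hypothesis tests. \emph{Journal of the Royal Statistical Society, Series~B}, 72:143--170.

\bibitem[Kadane et~al., 1996]{kadane}
Kadane, J.~B., Schervish, M.~J., and Seidenfeld, T. (1996). Reasoning to a foregone conclusion. \emph{Journal of the American Statistical Association}, 91:1228--1235.

\bibitem[Kager and Meester, 2024]{km}
Kager, W. and Meester, R. (2024). On the relation between likelihood ratios and $p$-values for testing success probabilities of Bernoulli trials. arXiv:2408.12905.

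\bibitem[Lau and Rao, 1982]{laurao}
Lau, K.-S. and Rao, C.~R. (1982). Integrated Cauchy functional equation and characterizations of the exponential law. \emph{Sankhy\=a, Series~A}, 44:72--90.

\bibitem[Lindley, 1957]{lindley}
Lindley, D.~V. (1957). A statistical paradox. \emph{Biometrika}, 44:187--192.

\bibitem[Marsman and Wagenmakers, 2017]{marsman}
Marsman, M. and Wagenmakers, E.-J. (2017). Three insights from a Bayesian interpretation of the one-sided $P$ value. \emph{Educational and Psychological Measurement}, 77:529--539.

\bibitem[Sellke et~al., 2001]{sellke}
Sellke, T., Bayarri, M.~J., and Berger, J.~O. (2001). Calibration of $p$ values for testing precise null hypotheses. \emph{The American Statistician}, 55:62--71.

\bibitem[Shepp, 1967]{shepp}
Shepp, L.~A. (1967). A first passage problem for the Wiener process. \emph{Annals of Mathematical Statistics}, 38:1912--1914.

\bibitem[Shively and Walker, 2013]{shively}
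Shively, T. and Walker, S. (2013). On the equivalence between Bayesian and classical hypothesis testing. arXiv:1312.0302.

\end{thebibliography}

\end{document}
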